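# A Short Proof of Rank Preservation under Gradient Descent for Non-Polynomial Analytic Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

One hyperplane does most of the work. Consider a fully connected network $f_W(a)=f_3(Wf_1(a))$ with $W\in\mathbb R^{M'\times M}$, non-polynomial real-analytic activations, and biases in at least its first and last hidden layers. Train it on $D$ distinct inputs, from an initialization that has a density. We give a short, self-contained proof that, with probability one, the rate matrix $R=(G^TG)\odot(X^TX)$ has rank $\min(D,MM')$ at every iterate. The other parts of the theorem "No Suboptimal Local Minima Reached" of [S] follow in a few lines each.

The key step passes a hyperplane through $M$ points of the feature curve. This yields the full-rank configuration whose construction [S] leaves open. The proof covers every step size, whether $W$ alone or the whole network is trained. The wording in [S] also admits ReLU-type and polynomial activations, for which we show that the statement is false.

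## 1 Introduction

Theorem 1 of the source paper [S] says that gradient descent almost surely never lands where the rate matrix loses rank. Analyticity reduces this to two tasks. One must exhibit a single parameter vector of full rank, called a *witness*. One must also check that a gradient step does not collapse parameter space.

The witness is the hard part. The route in [S] runs through Chebyshev systems and separate rank theorems for $X$ and $G$. Its footnote 40 observes that these do not determine the rank of $R$, and that a witness has yet to be built. We build one directly and need none of the intermediate theorems.

**Contributions.** Items 1 and 2 concern the analytic networks described in the abstract and defined in Section 2.

1. **Witness (Proved).** For any distinct inputs, some choice of weights gives both $X$ and $R$ their largest possible rank (Theorem 2).
2. **Main theorem (Proved).** All four parts of Theorem 1 of [S] follow, at the exact threshold $MM'\ge D$. The argument in [S] sets aside exceptional step sizes, and ours has none.
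3. **Boundary (Proved).** The hypothesis "non-linear piecewise-analytic" printed in that theorem is too weak (Section 9). We work with analytic activations, to which [S] itself confines the result in its introduction, its footnote 11 and its conclusion.

**The method** has three moves.

- **Dilate.** The functions $1,\sigma(\tau),\sigma(2\tau),\dots$ are linearly independent.
- **Cut.** One hyperplane makes all $MM'$ products of a sensitivity and a feature linearly independent.
- **Shrink.** Scaling the inputs toward a point turns independent functions into a Vandermonde matrix.

**Reading guide.** Section 4 states the results, and Sections 5–7 deduce Theorem 1 from the witness. Section 8 builds the witness and can be read straight after Section 2.

## 2 The Model and Notation

**Architecture.** There are $L\ge2$ hidden layers of arbitrary positive widths:
$$h^0=a\in\mathbb R^N,\qquad h^\ell=\sigma(A_\ell h^{\ell-1}+b_\ell),\qquad f_W(a)=w\cdot h^L+c .$$
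The activation $\sigma:\mathbb R\to\mathbb R$ is real analytic and not a polynomial. Sigmoid, tanh, swish, softplus and GELU all qualify. The proofs are unchanged if each layer has its own such activation.

The biases $b_1$ and $b_L$ are parameters. Each other bias, including $c$, may be present or absent. The vector of all parameters is $\theta\in\mathbb R^P$.

**Decomposition.** Fix $1\le m<L$. Put $f_1(a)=h^m\in\mathbb R^M$ and $W=A_{m+1}\in\mathbb R^{M'\times M}$, and let $f_3$ be the rest of the network. Thus $f_1$ ends with an activation layer and $f_3$ begins with one, as in Section 4 of [S]. The example network in Section 16 of [S] is the case $L=4$, $m=2$.

| Entity | Definition |
|---|---|
| Data | $(a_d,y_d^*)$ for $d=1,\dots,D$ |
| Representation | $x_d=f_1(a_d)$, the columns of $X$ |
| Gradient of $f_3$ | $g_d=\nabla f_3(Wx_d)$, the columns of $G$ |
| Sensitivity | $\alpha_d=\lVert g_d\rVert^2$ |
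| Error | $e_d=f_W(a_d)-y_d^*$ and $\mathcal E=\sum_d e_d^2$ |
| Jacobian in $W$ | $J\in\mathbb R^{D\times MM'}$, with rows $g_d\otimes x_d$ |
| Rate matrix | $R=JJ^T=(G^TG)\odot(X^TX)$, with pseudoinverse $R^+$ |
| Spectrum of $R$ | eigenvalues $\lambda_i$, orthonormal eigenvectors $v_i=(v_{di})_d$ |
| Non-ghost error | $e_{\rm ng}=R^+Re$ |
| Ghost error | $e-e_{\rm ng}$, the projection of $e$ onto $\ker R$ |

We have $\operatorname{Rank}R=\operatorname{Rank}J$. Identifying matrices with vectors, the chain rule gives
$$\nabla_W\mathcal E=2\sum_d e_d\,g_dx_d^T=2J^Te. \tag{1}$$

**Standard facts.** Besides the inverse function theorem, we use two classical results.

- **Zero sets.** An analytic function $\varphi\not\equiv0$ on $\mathbb R^n$ vanishes only on a Lebesgue-null set (see Mityagin [2015]).
- **Descartes' rule.** A nonzero real polynomial with at most $r$ terms has at most $r-1$ positive roots.

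By the first fact, a product of nonzero analytic functions is nonzero. Also, if $\varphi\not\equiv0$ is analytic on $\mathbb R$ and $q:\mathbb R\to\mathbb R$ is continuous and non-constant, then $\varphi\circ q\not\equiv0$, because the range of $q$ contains an interval. Substituting such a $q$ into analytic functions therefore preserves linear independence and non-constancy.

## 3 Related Work

**Wide layers.** The strategy of combining analyticity with one witness appears in Nguyen and Hein [2017]. The argument of Section 5 is theirs, and the bound of Section 7 is from [S].

**Rank at the parameter count.** Zhang et al. [2021] and Madden and Thrampoulidis [2024] obtain a full-rank Jacobian for one hidden layer when $X$ is a freely chosen generic matrix. Here $X$ is not free. With scalar inputs and a one-layer $f_1$, its $MD$ entries depend on only $2M$ parameters.

The closest work is Madden [2024]. For the middle layer of a three-layer network on generic inputs, it gives the lower bound $(M-1)\min\{M',\lfloor D/(M-1)\rfloor\}$, assuming analyticity only near a point. Its proof uses a Cauchy–Binet expansion and inductions on monomials. We borrow its use of rank-one weight matrices. Lemma 3 replaces the expansion and recovers the lost feature, and Lemma 4 removes the genericity of the inputs.

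For tanh networks, Grohs and Trödler [2026] use complex poles to characterize when all parameter derivatives are independent as functions. They deduce full column rank on $2P+1$ generic samples.

**Along the trajectory.** Pulling null sets back through the gradient map is a standard device (Lee et al. [2016]). Crăciun and Ghoshdastidar [2025] justify it for neural networks at almost all step sizes. Wang [2026] applies it to Jacobian rank for generic data and all but finitely many step sizes, under a rank hypothesis that is verified for a layer wider than the sample size. Section 6 uses the same device.

**Ingredients.** Lemma 2 is folklore. Passing a hyperplane through as many points as the dimension allows goes back, in this subject, to Baum [1988]. Lemma 4 adapts the proof of the Wronskian criterion in Bostan and Dumas [2010].

## 4 The Theorem

**Theorem 1 (No Suboptimal Local Minima Reached).** *Suppose:*

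- ***Network:*** *The architecture and activation are as in Section 2.*
- ***Data:*** *The inputs $a_d$ are distinct. The targets are arbitrary.*
- ***Random start:*** *The law of $\theta_0$ has a density on $\mathbb R^P$.*
- ***Training:*** *Gradient descent with any step size $\eta>0$ updates either $W$ alone or all of $\theta$.*

*Then, with probability one, the following hold at every iteration $t\ge0$.*

1. ***Wide ($M\ge D$).*** *$\operatorname{Rank}X_t=D$. For this $X_t$, every $W$ with $\nabla_W\mathcal E=0$ has $e_d=0$ whenever $\alpha_d>0$. In particular, $\mathcal E=0$ there if all sensitivities are positive.*
2. ***Overparameterized ($MM'\ge D$).*** *$\operatorname{Rank}R_t=D$.*
3. ***Underparameterized ($MM'<D$).*** *$\operatorname{Rank}R_t=MM'$. The ghost space $\ker R_t$ has dimension $D-MM'$. With $R=R_t$ held fixed, the recursion $e\mapsto(I-2\eta R)e$ leaves the ghost error unchanged.*
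4. ***Engineering bound.*** *If $\lVert\nabla_W\mathcal E\rVert\le\epsilon$, then for every $d$,*
$$|e_{{\rm ng},d}|\le\frac\epsilon2\sqrt{(R^+)_{dd}}=\frac\epsilon2\Big(\sum_{\lambda_i>0}v_{di}^2/\lambda_i\Big)^{1/2}.$$

Distinctness is tacit in [S] and cannot be dropped, since equal inputs give equal rows of $J$. The uniform bound $\alpha_{dt}\ge\alpha_{\min}$ assumed in [S] is not needed beyond the positivity in part 1. As in [S], the theorem does not assert convergence.

Parts 1–3 rest on the following result, which is proved in Section 8.

**Theorem 2 (Witness).** *For the networks of Section 2 and any distinct inputs, some $\theta$ has*
$$\operatorname{Rank}X=\min(D,M)\qquad\text{and}\qquad\operatorname{Rank}J=\min(D,MM').$$

## 5 Wide Networks ($M\ge D$)

This section proves the claim about critical points in Theorem 1.1. The rank of $X_t$ is handled in Section 6.

*Proof.* If the $x_d$ are linearly independent and (1) vanishes, then $e_dg_d=0$ for every $d$. Hence $e_d=0$ whenever $\alpha_d>0$. ∎

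## 6 Rank Preservation (any $MM'$)

This section proves the rest of Theorem 1.1–3. Let $F:\mathbb R^P\to\mathbb R^P$ be one step of gradient descent, acting as the identity on untrained coordinates. The map $F$ is analytic.

**Lemma 1 (No Collapse).** *For every $\eta>0$, the derivative $F'(\theta)$ is invertible at some $\theta$.*

For all but finitely many $\eta$, which is the range claimed in the proof in [S], this is immediate. At any fixed $\theta$, the determinant of $F'(\theta)$ is a polynomial in $\eta$ with value $1$ at $\eta=0$. The proof for every $\eta$ closes this section.

*Proof of Theorem 1.1–3.*

**Step 1: Detect rank loss.** Let $\Delta(\theta)$ be the sum of the squared maximal minors of $X$, multiplied by the same sum for $J$. It is analytic, and it is nonzero exactly where both matrices have full rank. By Theorem 2, $\Delta\not\equiv0$.

**Step 2: Iterate.** By Lemma 1 and the inverse function theorem, the image of $F$ contains a nonempty open set. So $\varphi\circ F\not\equiv0$ for every analytic $\varphi\not\equiv0$. By induction, $\Delta\circ F^t\not\equiv0$ for all $t$. The zero sets of these countably many functions are null, so $\theta_0$ almost surely avoids them all.

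**Step 3: Ghost error.** The dimension of $\ker R$ follows from the rank. The orthogonal projection $Q$ onto $\ker R$ satisfies $QR=0$, so $Q(I-2\eta R)e=Qe$. ∎

*Proof of Lemma 1 for every $\eta$.*

**Only $W$ is trained.** Take $w=0$. Then $\mathcal E$ does not depend on $W$, so $F'$ is block triangular with identity blocks on its diagonal.

**All of $\theta$ is trained.** Set $w,c,A_1,A_L$ to zero and $b_L=(\beta,\dots,\beta)$. All inputs now give the same vector $h=h^{L-1}$. The output parameters $(w,c)$ multiply $\zeta=(\sigma(\beta),\dots,\sigma(\beta),1)$, where the last entry is omitted if $c$ is absent. With the output parameters listed first,
$$\nabla^2\mathcal E=\begin{pmatrix}2D\zeta\zeta^T&C\\ C^T&0\end{pmatrix}.$$

Since $A_L=0$, the row of $C$ for $w_i$ is supported on the incoming weights and bias of neuron $i$ in layer $L$. There it equals $-2\sigma'(\beta)\big(\sum_dy_d^*\big)(h,1)$. The row for $c$ is zero. Hence $CC^T=\nu B$, where $\nu=1+\lVert h\rVert^2$ and the diagonal matrix $B$ depends only on $\beta$ and the targets. A Schur complement gives
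$$\det F'=\det\big(I-2\eta D\zeta\zeta^T-\eta^2\nu B\big).$$

This is a polynomial in $\nu$ with constant term $1-2\eta D\lVert\zeta\rVert^2$. Since $\sigma^2$ is non-constant, we can fix $\beta$ so that this term is nonzero. Only finitely many $\nu$ are then roots.

Finally, give every first-layer neuron the bias $s$. Let each neuron in layers $2,\dots,L-1$ read one neuron of the previous layer, with weight $1$ and zero bias. Every entry of $h$ is then the non-constant function $\sigma\circ\dots\circ\sigma(s)$. So $\nu$ takes infinitely many values, and one of them is not a root. ∎

## 7 The Engineering Bound

This section proves Theorem 1.4, which in fact holds at every $\theta$. Let $\mathbf 1_d$ be the $d$th coordinate vector.

*Proof.*
$$\begin{aligned}
|e_{{\rm ng},d}|&=\big|(J^TR^+\mathbf 1_d)\cdot(J^Te)\big| &&(R=JJ^T)\\
&\le\tfrac\epsilon2\,\lVert J^TR^+\mathbf 1_d\rVert &&(\text{Cauchy–Schwarz and (1)})\\
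&=\tfrac\epsilon2\sqrt{(R^+)_{dd}} &&(R^+RR^+=R^+).
\end{aligned}$$
The spectral form follows from $R^+=\sum_{\lambda_i>0}v_iv_i^T/\lambda_i$. ∎

In [S], $(R^+)_{dd}$ is further approximated, heuristically, by an average of the $1/\lambda_i$. The exact counterpart is $\sum_d(R^+)_{dd}=\sum_{\lambda_i>0}1/\lambda_i$.

## 8 Full-Rank Network Structures

This section proves Theorem 2. All functions are analytic on $\mathbb R$, and "independent" means linearly independent over $\mathbb R$.

**Lemma 2 (Dilate).** *If $\varphi$ is not a polynomial, then $1,\varphi(\tau),\varphi(2\tau),\dots$ are independent.*

*Proof.* Suppose $c_0+\sum_{j=1}^nc_j\varphi(j\tau)\equiv0$ with $n\ge1$ and $c_n\ne0$. Comparing Taylor coefficients gives $\sum_{j=1}^nc_jj^k=0$ for the infinitely many $k\ge1$ with $\varphi^{(k)}(0)\ne0$. For large $k$ the term $c_nn^k$ dominates, a contradiction. ∎

**Lemma 3 (Cut).** *Let $\gamma:\mathbb R\to\mathbb R^M$ be a curve with $1,\gamma_1,\dots,\gamma_M$ independent, and let $\varphi_1,\dots,\varphi_{M'}$ be independent. Then there is $u\in\mathbb R^M$ such that $p=u\cdot\gamma$ is non-constant and the $MM'$ products $\varphi_i(p(s))\,\gamma_j(s)$ are independent.*

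*Proof.* The curve spans $\mathbb R^M$, so some of its points $\gamma(s_1),\dots,\gamma(s_M)$ form a basis. Take the hyperplane through them. That is, choose $u$ with
$$p(s_1)=\dots=p(s_M)=1.$$
Since $1$ is not a combination of the $\gamma_j$, we have $p\not\equiv1$. So $p$ is non-constant.

Suppose $\sum_{i,j}c_{ij}\varphi_i(p)\gamma_j\equiv0$ with some $c_{ij}\neq0$. Put $H_j=\sum_ic_{ij}\varphi_i$ and $H=(H_1,\dots,H_M)$. The relation reads $H(p)\cdot\gamma\equiv0$, and $H\not\equiv0$ because the $\varphi_i$ are independent. Factor
$$H(\tau)=(\tau-1)^nK(\tau),\qquad n\ge0,\quad K\text{ analytic},\quad K(1)\ne0.$$
Cancelling $(p-1)^n\not\equiv0$ leaves $K(p)\cdot\gamma\equiv0$. At $s_1,\dots,s_M$, this says that $K(1)$ is orthogonal to a basis. Hence $K(1)=0$, a contradiction. ∎

**Lemma 4 (Shrink).** *Let $\varphi_1,\dots,\varphi_r$ be independent, and let $\rho_1,\dots,\rho_r>0$ be distinct. Then the matrix $[\varphi_k(\delta\rho_d)]_{d,k}$ is invertible for all small $\delta>0$.*

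*Proof.* Changing the basis of the span of the $\varphi_k$ does not affect invertibility. By Gaussian elimination on Taylor coefficients, we may therefore assume $\varphi_k(s)=s^{n_k}+O(s^{n_k+1})$ with $n_1<\dots<n_r$. Divide column $k$ by $\delta^{n_k}$ and let $\delta\to0$. The limit $[\rho_d^{n_k}]$ is invertible by Descartes' rule. ∎

*Proof of Theorem 2.* Every weight or bias not mentioned below is zero.

**Step 1: Put the data on a line.** Choose an affine function $\rho:\mathbb R^N\to\mathbb R$ whose values $\rho_d=\rho(a_d)$ are distinct and positive. Put $s=\delta\rho(a)$. The first layer has biases, so its neurons can take any multiple of $s$ as their pre-activation.

**Step 2: Choose $f_1$.** Pass $s$ through one neuron in each of the first $m-1$ layers, with unit weights between them. This gives the non-constant function $q(s)=\sigma\circ\dots\circ\sigma(s)$, with $q(s)=s$ if $m=1$. Let neuron $j$ of layer $m$ compute
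$$\gamma_j(s)=\sigma(j\,q(s)).$$
By Lemma 2, the functions $1,\gamma_1,\dots,\gamma_M$ are independent.

**Step 3: Choose $W$.** Since $\sigma'$ is not a polynomial, Lemma 2 shows that the functions $\varphi_i(\tau)=\sigma'(i\tau)$ are independent. Take $u$ and $p$ from Lemma 3, and let row $i$ of $W$ be $i\,u^T$. Then $z=W\gamma(s)$ has entries $z_i=i\,p(s)$.

**Step 4: Choose $f_3$.** Add up the values $\sigma(z_i)$, and pass the sum to the output through one neuron in each remaining layer. Thus
$$f_3(z)=\psi\Big(\sum_i\sigma(z_i)\Big),\qquad\psi=\sigma\circ\dots\circ\sigma,$$
where $\psi$ is the identity if $m+1=L$. By the chain rule,
$$\frac{\partial f_W}{\partial W_{ij}}=\psi'(S(s))\;\varphi_i(p(s))\,\gamma_j(s),\qquad S(s)=\sum_i\sigma(i\,p(s)). \tag{2}$$
Since $p$ is non-constant, Lemma 2 shows that $S$ is non-constant. As $\psi'\not\equiv0$, the common factor $\psi'(S)$ is not identically zero. By Lemma 3, the $MM'$ functions (2) are independent.

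**Step 5: Sample.** As functions of $s$, neither the $\gamma_j$ nor the functions (2) depend on $\delta$. The matrices $X^T$ and $J$ list their values at $s=\delta\rho_1,\dots,\delta\rho_D$. Apply Lemma 4 to a maximal square submatrix of each. For small $\delta>0$, both have full rank. ∎

## 9 Boundary Examples

As printed, Theorem 1 of [S] allows every non-linear piecewise-analytic activation. Two examples show that this wording must be restricted. Both use scalar inputs, $L=2$, Gaussian initialization and training of $W$ alone. Thus $f_3(z)=w\cdot\sigma(z+b_2)$.

**An affine piece.** Let $\sigma$ be leaky ReLU with slopes $\kappa\in(0,1)$ and $1$, and let $M\ge D=3$. Then $\alpha_{dt}\ge\kappa^2\lVert w\rVert^2>0$ for all $d$ and $t$, so the steepness hypothesis of [S] holds.

With positive probability, all initial pre-activations are positive. In that event $x_d$ is an affine function of $a_d$, and all $g_d$ are equal. So $X_0$ and $R_0$ have rank at most $2<D$. The same loss of rank at initialization occurs for ReLU, ELU and SELU.

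**A polynomial.** If $\sigma$ has degree $n$, then each $\partial f_W/\partial W_{ij}$ is a polynomial in $a$ of degree at most $n^2$. Hence $\operatorname{Rank}R\le n^2+1$, however large $M$, $M'$ and $D$ are. The choice $\sigma(\tau)=\tau+\tau^3$ also satisfies the steepness hypothesis.

Among analytic activations, therefore, Theorem 1 holds for all widths and sample sizes exactly when $\sigma$ is not a polynomial.

## 10 Extensions and Generalizations

**Other architectures.** Suppose a network $f_3(Wf_1(a))$ is built from analytic maps with parameters in $\mathbb R^P$, and can be specialized to the witness of Section 8. Then Theorem 2 holds for it. By the remark after Lemma 1, Theorem 1 holds for it at all but finitely many step sizes. This allows one to:

- drop the bias $b_L$;
- begin $f_3$ with an affine layer of width at least $M'$;
- insert analytic residual blocks, such as attention, that reduce to the identity when their output weights vanish.

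**Other activations.** Sections 5 and 7 use only differentiability. We make no rank claim for activations that are merely piecewise analytic.

## 11 Conclusion

For non-polynomial analytic activations and distinct inputs, rank preservation comes down to one explicit network. Its features are dilates of the activation, and the rows of $W$ are multiples of the normal to one hyperplane. Analyticity carries full rank from that network to almost every trajectory. The question raised in [S], of when the smallest positive eigenvalue of $R_t$ stays bounded away from zero, is not addressed by this argument.
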